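# A Barrier Method for 0–1 Feasibility Problems under a Condition of Local-Lemma Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier functions convert 0–1 feasibility problems into smooth minimization problems, but they may have local minimizers that yield no solution.

This paper gives an explicit barrier function for an arbitrary system of constraints on binary variables. In a specified level set, every point that nearly satisfies the first- and second-order necessary conditions rounds to a solution. A starting point in this level set is available if each constraint involves at most $k$ variables, and the constraints containing any one variable have total violation probability at most $1/(50k^2)$ under a uniformly random assignment. If violation probabilities can also be evaluated in polynomial time, a method using directions of negative curvature then finds a solution in deterministic polynomial time.

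In particular, $k$-SAT with at most $2^k/(50k^2)$ occurrences of each variable is solved in polynomial time, with an exponent independent of $k$. This is within a factor $O(k)$ of the largest occurrence bound that guarantees a solution.

**Keywords:** 0–1 programming, barrier function, negative curvature, Lovász local lemma, derandomization

## 1. Introduction

This paper concerns the use of smooth minimization for the problem

$$\text{find } \xi\in\{-1,1\}^n \text{ satisfying each of } m \text{ given constraints.}$$

Karmarkar, Resende and Ramakrishnan [KRR91] proposed minimizing a nonconvex barrier function over a relaxation of the feasible set, and Kamath *et al.* [KKRR90] applied the idea to satisfiability. Forsgren, Gill and Murray [FGM89] used this function to test a modified Newton method. Depending on the starting point, their iterates reached either a solution or a local minimizer of the barrier function. Such minimizers can exist even for very easy problems, as we show in the appendix. We ask whether the barrier function can be chosen so that the second-order necessary conditions force a solution.

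A natural class of problems is supplied by the local lemma of Erdős and Lovász [EL75]. Suppose that a random assignment violates each constraint with probability at most $p$, and that each constraint shares variables with at most $d$ constraints, itself included. Then a solution exists if $epd\le1$. For $k$-SAT, Gebauer, Szabó and Tardos [GST16] showed that the largest number of occurrences per variable that guarantees a solution is $(2/e+o(1))2^k/k$. One more occurrence makes the problem NP-complete [KST93].

Following Beck [Bec91], Moser and Tardos [MT10] gave an efficient randomized algorithm for the local lemma. Their deterministic version requires bounded $d$. The deterministic algorithms of Chandrasekaran, Goyal and Haeupler [CGH13] and Harris [Har23] allow unbounded $d$. They require a condition of the form $epd^{1+\delta}\le1$, and the exponent of their running time is of order $1/\delta$. For $k$-SAT in polynomial time, they therefore miss the threshold by a factor exponential in $k$. To our knowledge, these are the best earlier deterministic bounds.

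The barrier function proposed here has one auxiliary variable for each binary variable. It is shown that all approximate second-order points in a specified level set round to solutions. Under Assumption A1 below, a point of this level set is known. If violation probabilities are computable in polynomial time, a deterministic polynomial-time algorithm follows. For $k$-SAT it misses the threshold by a factor $O(k)$.

A reformulation extends the method to the range $epd\le1-\delta$. Its cost is a fixed polynomial in the input size, multiplied by a factor depending only on $k$, $d$ and $\delta$.

Several ingredients come from earlier work. Weights that sum to more than one on each variable appear in the criteria of Harris and Srinivasan [HS19] and Wanless and Wood [WW22]. Comparing the number of free variables with the number of protected constraints goes back to Beck and Fiala [BF81]. Second-order arguments for potential functions are used in discrepancy theory by Bansal, Laddha and Vempala [BLV22], Pesenti and Vladu [PV23], Guo, Fang and Lu [GFL26] and Kathuria [Kat26]. The last of these is closest in spirit, since it finds negative curvature by averaging over a subspace of paired perturbations.

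## 2. Basics

### 2.1. Assumptions

Constraint $j$ involves a nonempty set $V_j$ of variables, called its *support*. It forbids a nonempty set $\Xi_j\subseteq\{-1,1\}^{V_j}$ of patterns, which need not be listed explicitly. Let $k=\max_j|V_j|$, and define

$$p_j(x)=\sum_{\xi\in\Xi_j}\ \prod_{i\in V_j}\frac{1+\xi_ix_i}{2},\qquad x\in[-1,1]^n.$$

This is the probability that constraint $j$ is violated by independent signs with means $x_i$. The following assumptions are used only where stated.

**A1.** For every $i$, $\ \sum_{j:\,i\in V_j}p_j(0)\le 1/(50k^2)$.

**A2.** Each $p_j$ can be evaluated exactly at rational points in polynomial time.

Assumption A2 holds for clauses. By dynamic programming, it also holds for linear inequalities with polynomially bounded integer coefficients.

### 2.2. Preassigned parameters

The barrier function depends on two parameters.

- $N=m+200n^2$ specifies the level set.
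- $\epsilon\in(0,N^{-6}]$ is both a barrier parameter and the termination tolerance.

### 2.3. Terminology

Norms are Euclidean, and $A\succeq B$ means that $A-B$ is positive semidefinite. A quantity is *moderate* if its norm is at most $N^c$, where $c$ is an absolute constant. In particular, $c$ does not depend on $\epsilon$. We write $O^*(\epsilon)$ for $\epsilon$ times a moderate quantity.

## 3. Preliminary Discussion

With each variable we associate $x_i\in(-1,1)$ and $s_i>0$. Put $t_i=1+s_i$ and

$$\mu_j=p_j(x)\prod_{i\in V_j}t_i,\qquad y_i=\frac1N+\sum_{j:\,i\in V_j}\mu_j,\qquad \sigma_i=\frac{s_i^2}{1-x_i^2},\qquad \rho_i=\frac{25\,y_i}{\sigma_i}.$$

One may regard $y_i$ as the load on variable $i$ and $\sigma_i$ as its capacity. Increasing $s_i$ raises this capacity, but it also raises the load on neighbouring variables.

With the inverse barrier $\phi(r)=r/(1-r)$ (see [FM68]), define

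$$f=\sum_{i=1}^n\Big(s_i+\phi(\rho_i)-\epsilon\ln(1-x_i^2)\Big)+\epsilon\sum_{j=1}^m\phi(\mu_j). \tag{3.1}$$

We regard $f$ as a function of $z=(u,v)\in\Re^{2n}$, where $x_i=\tanh u_i$ and $s_i=e^{v_i}$. Its domain $F$ is the open set on which all $\rho_i$ and $\mu_j$ are less than one. Let

$$\mathcal S=\{z\in F: f(z)\le N\}.$$

A point $z$ is called *$\epsilon$-critical* if

$$z\in\mathcal S,\qquad \|\nabla f(z)\|\le\epsilon\qquad\text{and}\qquad \nabla^2f(z)\succeq-\epsilon I.$$

The analysis uses a second system of coordinates,

$$q_i^\pm=\tfrac12t_i(1\pm x_i),\qquad \theta_i^\pm=\ln q_i^\pm .$$

In these coordinates,

$$t_i=q_i^++q_i^-\qquad\text{and}\qquad \mu_j=\sum_{\xi\in\Xi_j}\ \prod_{i\in V_j}q_i^{\xi_i}, \tag{3.2}$$

where the superscript $\xi_i$ denotes a sign. Since $u_i=\frac12(\theta_i^+-\theta_i^-)$ and $v_i=\ln(q_i^++q_i^--1)$, we have

$$\frac{\partial}{\partial\theta_i^\pm}=\pm\frac12\frac{\partial}{\partial u_i}+\frac{q_i^\pm}{s_i}\frac{\partial}{\partial v_i}. \tag{3.3}$$

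The first lemma records the structure that the constraints give to the Hessian.

**Lemma 3.1.** *Let $P$ be a nonnegative linear combination of the functions $t_i$, $y_i$ and $\mu_j$. Then $\nabla_\theta P\ge0$ and $\nabla_\theta^2P\succeq0$. The $2\times2$ diagonal block of $\nabla^2_\theta P$ belonging to variable $i$ is $\operatorname{diag}(\partial P/\partial\theta_i^+,\ \partial P/\partial\theta_i^-)$.*

**Proof.** By (3.2), $P$ is a nonnegative combination of functions $\exp(a^T\theta)$, where $a\in\{0,1\}^{2n}$ and $a_i^+a_i^-=0$ for every $i$. Such a function has gradient $a\exp(a^T\theta)$ and Hessian $aa^T\exp(a^T\theta)$. ∎

The next two lemmas bound the derivatives of $f$.

**Lemma 3.2.** *The partial derivatives with respect to $z$ of orders one to three of $\ln\mu_j$, $\ln\rho_i$ and $\ln(1-x_i^2)$ are bounded on $\Re^{2n}$ by an absolute constant. If $r$ is one of the functions $\rho_i$ or $\mu_j$, the corresponding derivatives of $\phi(r)$ are bounded on $F$ by $Cr/(1-r)^4$, where $C$ is an absolute constant.*

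**Proof.** The partial derivatives of $\ln\mu_j$ and $\ln y_i$ with respect to $\theta$ are joint cumulants of random variables with values in $\{0,1\}$. Those of orders one to three are therefore bounded. The same is true of the derivatives with respect to $z$ of

$$\theta_i^\pm=\ln(1+e^{v_i})-\ln(1+e^{\mp2u_i}),\qquad \ln(1-x_i^2)=-2\ln\cosh u_i,\qquad \ln s_i=v_i.$$

Each component of $z$ affects only two components of $\theta$, so the chain rule gives the first assertion. The second follows because the first three derivatives of $\phi(r)$ with respect to $\ln r$ are at most $6r/(1-r)^4$. ∎

**Lemma 3.3.** *The set $\mathcal S$ is compact, and $|u_i|,|v_i|\le N/\epsilon$ on $\mathcal S$. There is an absolute positive integer $c_1$ such that $L=(N/\epsilon)^{c_1}$ has the following property. Every ball of radius $1/L$ with centre in $\mathcal S$ lies in $F$, and on this ball the first three derivatives of $f$ have norm at most $L$.*

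**Proof.** All terms of (3.1) are nonnegative. On $\mathcal S$ we therefore have

$$s_i\le N,\qquad 1-\rho_i\ge\frac1{2N},\qquad 1-\mu_j\ge\frac{\epsilon}{2N},\qquad 1-x_i^2\ge e^{-N/\epsilon}. \tag{3.4}$$

In addition, $\rho_i<1$ implies $s_i^2>(1-x_i^2)/N$. These inequalities give compactness and the bounds on $u$ and $v$.

By Lemma 3.2, $\ln\rho_i$ and $\ln\mu_j$ have Lipschitz constants $O(\sqrt n)$. If $c_1$ is large enough, then throughout the ball we have $s_i\le2N$, and $1-\rho_i$ and $1-\mu_j$ are at least $\epsilon/(4N)$. Lemma 3.2 now gives the bounds on the derivatives. ∎

Assumption A1 serves only to provide a starting point.

**Lemma 3.4.** *Under A1, the point $z_0$ given by $x_i=0$ and $s_i=2/k$ belongs to $\mathcal S$.*

**Proof.** At this point $\mu_j\le e^2p_j(0)$. Hence $k^2y_i\le1/200+e^2/50<0.153$. It follows that $\rho_i<0.96$ and $\mu_j<0.153$, so that $f\le26n+m\le N$. ∎

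## 4. Properties of the Capacity

In this section we consider one variable and omit its subscript. Let $\gamma=t/s$. Since $\sigma=s^2t^2/(4q^+q^-)$, the gradient of $\ln\sigma$ with respect to $\theta$ has components

$$\alpha^\pm=2q^\pm\Big(\frac1s+\frac1t\Big)-1=\gamma\pm(1+\gamma)x. \tag{4.1}$$

The function $\sigma$ was chosen for the sake of the following inequality.

**Lemma 4.1.** *Suppose that $\alpha^+$ and $\alpha^-$ are positive, and let $D=\operatorname{diag}(\alpha^+,\alpha^-)$. Then $\nabla_\theta^2\sigma/\sigma=D+E$, where $E$ is positive definite, $\|D+E\|=O(\gamma^2)$, and*

$$\operatorname{trace}\big((D+E)^{-1}D\big)\le1 .$$

**Proof.** Write $q=(q^+,q^-)^T$ and $\alpha=(\alpha^+,\alpha^-)^T$. Differentiating (4.1) gives

$$\nabla^2_\theta\ln\sigma=D+I-2(s^{-2}+t^{-2})qq^T.$$

Therefore $E=I+\alpha\alpha^T-2(s^{-2}+t^{-2})qq^T$.

In the orthonormal basis $(1,1)^T/\sqrt2$, $(1,-1)^T/\sqrt2$, the vector $q$ has coordinates $t(1,x)/\sqrt2$, and $\alpha$ has coordinates $\sqrt2\,(\gamma,(1+\gamma)x)$. In this basis $E$ is

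$$\begin{pmatrix}\gamma^2&(\gamma^2+2\gamma-1)x\\ (\gamma^2+2\gamma-1)x&1+(\gamma^2+4\gamma+1)x^2\end{pmatrix}.$$

Since $\gamma>1$, the norm bound follows. Moreover,

$$\det E=\gamma^2-(\gamma^2-4\gamma+1)x^2=\det D+6\gamma x^2\ge\det D>0,$$

so $E$ is positive definite. The eigenvalues $\lambda_1,\lambda_2$ of $D^{-1}E$ are thus positive, with $\lambda_1\lambda_2\ge1$. The trace in question is

$$\frac1{1+\lambda_1}+\frac1{1+\lambda_2}=\frac{2+\lambda_1+\lambda_2}{1+\lambda_1\lambda_2+\lambda_1+\lambda_2}\le1 .$$

∎

We also need to know what a large capacity implies for the weights.

**Lemma 4.2.** *If $\alpha^+$ and $\alpha^-$ are positive and $\sigma\ge24$, then $q^+>1$ and $q^->1$.*

**Proof.** By (4.1), $|x|<(1+s)/(1+2s)$. Consequently,

$$\sigma<\frac{s(1+2s)^2}{2+3s}\qquad\text{and}\qquad q^\pm>\frac{s(1+s)}{2(1+2s)}>\frac s4 .$$

The bound on $\sigma$ increases with $s$ and is less than $24$ at $s=4$. Hence $s>4$. ∎

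## 5. Second-Order Points of the Barrier Function

Throughout this section $z$ is an $\epsilon$-critical point. Neither A1 nor A2 is assumed. By reversing the signs of some variables in all constraints, we may assume that $x\ge0$, so that $q_i^-\le q_i^+$. Put

$$w_i=\frac{\rho_i}{(1-\rho_i)^2}\qquad\text{and}\qquad\omega_j=\frac{\epsilon\mu_j}{(1-\mu_j)^2}.$$

If the logarithmic terms are removed from (3.1), each partial derivative of the remaining function at $z$ is at most $3\epsilon$ in magnitude. Applying (3.3) to that function gives

$$q_i^\pm+\sum_lw_l\frac{\partial\ln y_l}{\partial\theta_i^\pm}+\sum_j\omega_j\frac{\partial\ln\mu_j}{\partial\theta_i^\pm}-w_i\alpha_i^\pm\ \le\ 3\epsilon\Big(\frac12+\frac{q_i^\pm}{s_i}\Big). \tag{5.1}$$

Every term in the two sums is nonnegative.

Variable $i$ is called *locked* if $\alpha_i^-\le-\frac12$, and *free* otherwise. We first show that locked variables are nearly integral.

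**Lemma 5.1.** *If variable $i$ is locked, then $q_i^+>1$, $\ q_i^-\le3\epsilon$, $\ \rho_i\le6\epsilon$, and $\omega_j\,\partial\ln\mu_j/\partial\theta_i^-\le3\epsilon$ for every $j$.*

**Proof.** From (4.1) we obtain $q_i^-\le s_i/4$, so that $q_i^+=1+s_i-q_i^->1$. Take the minus sign in (5.1). The right-hand side is at most $3\epsilon$, and $-w_i\alpha_i^-\ge w_i/2\ge\rho_i/2$. All terms on the left are nonnegative, so each is at most $3\epsilon$. ∎

**Lemma 5.2.** *If variable $i$ is free, then $s_i\ge N^{-2}$, $\ q_i^\pm\ge s_i/8$ and $w_i\alpha_i^\pm\ge q_i^\pm/2$. In particular, $\alpha_i^+$ and $\alpha_i^-$ are positive.*

**Proof.** Since $\alpha_i^\pm>-\frac12$, (4.1) gives $q_i^\pm>s_i/8$. Therefore

$$1-x_i^2=\frac{4q_i^+q_i^-}{t_i^2}\ge\frac{2q_i^-}{t_i}>\frac{s_i}{4t_i},$$

and $\sigma_i<4s_it_i\le8Ns_i$. On the other hand, $\rho_i<1$ gives $\sigma_i>25/N$. Hence $s_i\ge N^{-2}$.

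The right-hand side of (5.1) is now at most $9N^3\epsilon$. Because $\epsilon\le N^{-6}$ and $N\ge200$, this is at most $N^{-2}/16\le q_i^\pm/2$. ∎

The next lemma shows that the barrier terms for the individual constraints are negligible at $z$.

**Lemma 5.3.** *For every $j$, $\ 1/(1-\mu_j)\le N$.*

**Proof.** We may assume that $\mu_j>24/25$. Every $i\in V_j$ then satisfies $\sigma_i>25y_i>24$. If such an $i$ is free, Lemmas 5.2 and 4.2 give $q_i^\pm>1$. If it is locked, then $q_i^+>1$.

Since $\mu_j<1$, every product in (3.2) has a factor less than one. That factor must be $q_i^-$ for a locked variable $i$. Consequently,

$$\sum_{i\ \mathrm{locked}}\frac{\partial\ln\mu_j}{\partial\theta_i^-}\ge1 .$$

Lemma 5.1 gives $\omega_j\le3n\epsilon$, and hence $(1-\mu_j)^{-2}\le4n$. ∎

Each free variable supplies two coordinates and only one barrier term that is not negligible. The following proof combines this count with Lemma 4.1.

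**Lemma 5.4.** *There is an absolute integer constant $c_0\ge6$ such that no variable is free if $\epsilon\le N^{-c_0}$.*

**Proof.** Let $J$ be the set of free variables, and suppose that $\nu=|J|>0$. Hold the coordinates of the locked variables fixed, and consider

$$h=\sum_{i\in J}\big(s_i+\phi(\rho_i)\big).$$

By Lemmas 3.2, 5.1 and 5.3, the first and second derivatives of $f-h$ with respect to the free components of $z$ are $O^*(\epsilon)$. By Lemma 5.2, these components have moderate first and second derivatives with respect to $\theta$. From now on all derivatives are taken with respect to the $2\nu$ free components of $\theta$. The chain rule gives

$$\nabla h=O^*(\epsilon)\qquad\text{and}\qquad\nabla^2h\succeq-O^*(\epsilon)I. \tag{5.2}$$

Define

$$G=\sum_{i\in J}\Big(\nabla^2t_i+w_i\frac{\nabla^2y_i}{y_i}\Big)\qquad\text{and}\qquad B=\sum_{i\in J}w_i\frac{\nabla^2\sigma_i}{\sigma_i}.$$

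Let $Q=\sum_{i\in J}\nabla^2t_i$, which is the diagonal matrix with elements $q_i^\pm$. Lemma 3.1 gives $G\succeq Q$. By Lemmas 4.1 and 5.2, $B$ is block diagonal with blocks $w_i(D_i+E_i)$, and $B\succeq\frac12Q$. It follows from (3.4) and Lemma 5.2 that $B$, $B^{-1}$ and $Q^{-1}$ are moderate. We estimate the trace of $B^{-1}G$ in two ways.

By Lemma 3.1, the $i$-th diagonal block of $G$ is diagonal, with elements

$$q_i^\pm+\sum_{l\in J}w_l\frac{\partial\ln y_l}{\partial\theta_i^\pm}=w_i\alpha_i^\pm+\frac{\partial h}{\partial\theta_i^\pm}.$$

By (5.2), this block is $w_iD_i+O^*(\epsilon)$. Since $B$ is block diagonal, Lemma 4.1 yields

$$\operatorname{trace}(B^{-1}G)\le\nu+O^*(\epsilon). \tag{5.3}$$

Next, let $W$ be the subspace of vectors $a\in\Re^{2\nu}$ such that $a^T\nabla\ln\rho_i=0$ for all $i\in J$. Its dimension is at least $\nu$. For $a\in W$ we have $a^T\nabla\ln y_i=a^T\nabla\ln\sigma_i$, and therefore

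$$a^T\nabla^2\phi(\rho_i)\,a=w_i\,a^T(\nabla^2\ln\rho_i)\,a=w_i\,a^T\Big(\frac{\nabla^2y_i}{y_i}-\frac{\nabla^2\sigma_i}{\sigma_i}\Big)a .$$

Thus $a^T\nabla^2h\,a=a^T(G-B)a$ on $W$, and (5.2) gives

$$a^TGa\ge\big(1-O^*(\epsilon)\big)\,a^TBa\qquad\text{for all }a\in W.$$

By the Courant–Fischer theorem, the $\nu$ largest eigenvalues of $B^{-1/2}GB^{-1/2}$ are at least $1-O^*(\epsilon)$. Since $G\succeq Q$, the other $\nu$ eigenvalues are at least $1/(\|Q^{-1}\|\,\|B\|)$. This number is at least $N^{-c}$ for an absolute constant $c$. Hence

$$\operatorname{trace}(B^{-1}G)\ge\nu+N^{-c}-O^*(\epsilon).$$

This contradicts (5.3) if $c_0$ is large enough. ∎

The main property of the barrier function follows.

**Theorem 5.1.** *Consider any system of constraints as in Section 2.1, and let $\epsilon\le N^{-c_0}$. At every $\epsilon$-critical point, $|x_i|\ge1-6\epsilon$ for all $i$, and $\operatorname{sgn}(x)$ satisfies every constraint. In particular, this holds at every local minimizer of $f$ in $\mathcal S$.*

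**Proof.** We retain the convention $x\ge0$. By Lemma 5.4, all variables are locked. Lemma 5.1 gives $1-x_i=2q_i^-/t_i\le6\epsilon$ and $q_i^+>1$. If the vector of ones violated constraint $j$, then (3.2) would give $\mu_j\ge\prod_{i\in V_j}q_i^+>1$. This is impossible in $F$. ∎

## 6. Computation of the Iterates

It remains to reach an $\epsilon$-critical point, for which standard steps suffice. Let $g_\ell$ and $H_\ell$ be the gradient and Hessian of $f$ at the iterate $z_\ell$.

Negative curvature is obtained from a partial Cholesky factorization, as in [FGM89], applied here to $H_\ell+\epsilon I$. Suppose that the factorization stops at a nonpositive pivot. Let $K$ be the positive-definite leading block already factorized, and let $b$ be the part of the next column above the diagonal. Then

$$a=\begin{pmatrix}-K^{-1}b\\1\\0\end{pmatrix} \tag{6.1}$$

satisfies $a^T(H_\ell+\epsilon I)a\le0$, because this number is the pivot.

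> Set $\epsilon\leftarrow N^{-c_0}$, and take $z_0$ from Lemma 3.4.
>
> **for** $\ell=0,1,2,\dots$
>
> 1. If $\|g_\ell\|>\epsilon$, set $a_\ell\leftarrow-g_\ell/\|g_\ell\|$ and go to step 4.
> 2. If the Cholesky factorization of $H_\ell+\epsilon I$ can be completed, **return** $\operatorname{sgn}(x)$.
> 3. Let $a_\ell$ be a unit multiple of (6.1) with $g_\ell^Ta_\ell\le0$.
> 4. Choose $z_{\ell+1}\in F$ with $f(z_{\ell+1})\le f(z_\ell)-\epsilon^3/(4L^2)$.

**Algorithm 6.1.** *A barrier method for 0–1 feasibility*

A Newton step or a linesearch may be tried in step 4. The following lemma shows that a fixed step along $a_\ell$ is always acceptable.

**Lemma 6.1.** *If $z_\ell\in\mathcal S$, every point within distance $\epsilon^3/(12L^3)$ of $z_\ell+(\epsilon/L)a_\ell$ satisfies the requirement of step 4.*

**Proof.** All these points lie in the ball of Lemma 3.3 about $z_\ell$. If $a_\ell$ comes from step 1, Taylor's theorem shows that the step $(\epsilon/L)a_\ell$ reduces $f$ by at least $\epsilon^2/(2L)$. If it comes from step 3, the reduction is at least

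$$\frac\epsilon2\Big(\frac\epsilon L\Big)^2-\frac L6\Big(\frac\epsilon L\Big)^3=\frac{\epsilon^3}{3L^2},$$

which is the smaller of the two bounds. The perturbation changes $f$ by at most $\epsilon^3/(12L^2)$. ∎

## 7. Global Convergence Properties

The preceding results combine to give a polynomial bound.

**Theorem 7.1.** *Under A1, Algorithm 6.1 returns a solution after a number of iterations bounded by a fixed polynomial in $n$ and $m$. Under A1 and A2, a solution can be computed deterministically with polynomially many bit operations.*

**Proof.** The iterates remain in $\mathcal S$, and $f$ is nonnegative. Hence step 4 is executed at most $4NL^2/\epsilon^3$ times. The final iterate is $\epsilon$-critical, so Theorem 5.1 applies.

For the second assertion, store the numbers $e^{2u_i}$ and $e^{v_i}$. Use the fixed step of Lemma 6.1, computing the new stored numbers to $O(\log N)$ significant bits. That lemma allows for the resulting error. By Lemma 3.3, the stored numbers are rationals of polynomial length.

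The elements of $g_\ell$ and $H_\ell$ are rational expressions in these numbers, the values $p_j(x)$, and the first and second partial derivatives of the $p_j$. Since $p_j$ is affine in each variable, these derivatives are finite differences of values of $p_j$. Thus $g_\ell$ and $H_\ell$ can be computed exactly in polynomial time.

The factorization is performed without square roots in exact arithmetic, which takes polynomial time [Edm67]. The normalization of $a_\ell$ and the exponentials in the update are needed only to $O(\log N)$ bits. ∎

Two special cases are obtained by checking A1.

**Corollary 7.1.** *Consider formulas in which every clause has exactly $k$ distinct variables and every variable occurs in at most $2^k/(50k^2)$ clauses. A satisfying assignment can be found in deterministic polynomial time, with an exponent independent of $k$.*

**Proof.** Each clause has $p_j(0)=2^{-k}$. ∎

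For these formulas, the bound of [CGH13] is $m^{O(k/\log k)}$.

**Corollary 7.2.** *Let $A$ be an integer matrix with polynomially bounded elements, at most $k$ nonzeros in each row $A_j$, and at most $\Delta$ nonzeros in each column. If $b_j\ge\|A_j\|\sqrt{2\ln(50k^2\Delta)}$ for all $j$, Algorithm 6.1 finds $\xi\in\{-1,1\}^n$ with $A\xi\le b$ in polynomial time.*

**Proof.** Discard the rows that cannot be violated. For the others, Hoeffding's inequality gives $p_j(0)\le\exp(-b_j^2/(2\|A_j\|^2))\le1/(50k^2\Delta)$. ∎

Theorem 5.1 does not depend on the choice of method. In particular, it applies to the modified Newton method of [FGM89]. That method has a pivot tolerance, denoted here by $\tau$, and further positive parameters $\eta$ and $h_{\min}$.

**Corollary 7.3.** *Assume A1 and $\epsilon\le N^{-c_0}$. Apply the method of [FGM89] to $f$ from $z_0$, rejecting trial points outside $F$, with $2n\tau^2\max\{L,h_{\min}\}\le\eta\epsilon$. Then all sufficiently late iterates round to solutions.*

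**Proof.** Compose $f$ with a smooth nondecreasing function that is the identity below $N+1$ and constant above $N+2$. Extend the result by that constant outside $F$. This gives a smooth function on $\Re^{2n}$ with a compact initial level set, and the same trial points are accepted.

By [FGM89, Theorem 7.1], each limit point has zero gradient and smallest Hessian eigenvalue at least $-2n\tau^2\bar h/\eta$. Here $\bar h$ is the larger of $h_{\min}$ and the largest diagonal element of the Hessian. Every limit point is therefore $\epsilon$-critical. The iterates approach the set of limit points, and $\operatorname{sgn}(x)$ is constant near each such point. ∎

## 8. Extension to the Threshold of the Local Lemma

Problems closer to the threshold can be replaced by larger problems that satisfy A1. We use the resampling table and witness trees of [MT10], truncated at the root in the manner of [CGH13] and [Har23].

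Assume that $p_j(0)\le p$ for all $j$, that each support meets at most $d$ supports including itself, and that

$$epd\le1-\delta\qquad\text{for some }\delta\in(0,1). \tag{8.1}$$

Let $T$ be the smallest positive integer such that

$$200\,e\,d\,k^2T^2(1-\delta)^T\le\delta. \tag{8.2}$$

Then $T=O(\delta^{-1}\ln(2kd/\delta))$. The variables of the *extended problem* form a table of signs $X_{il}$, where $1\le i\le n$ and $0\le l<2T$.

A *witness tree* is a rooted tree whose nodes are labelled by constraints. The supports of a parent and a child must meet, and nodes of equal depth must have disjoint supports. For each $i$ in its support, a non-root node *reads* the entry $X_{il}$, where $l$ is the number of deeper nodes whose support contains $i$. Distinct nodes read disjoint sets of entries.

The tree *occurs* if the entries read by every non-root node violate that node's constraint. For each witness tree with $r$ non-root nodes, where $T\le r<2T$, the extended problem requires that the tree does not occur.

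**Lemma 8.1.** *The extended problem has at most $m(ed)^{2T}$ constraints and satisfies A1. It satisfies A2 if the original problem does.*

**Proof.** The violation probability of a tree is a product of $r$ of the functions $p_j$. This proves the last assertion, and shows that the probability is at most $p^r$ at the origin.

Form a bipartite graph on two copies of the constraints, joining constraints whose supports meet. By König's theorem, its edges can be properly coloured with $d$ colours. Colour each edge of a witness tree according to the ordered pair of labels of its parent and child. Siblings receive distinct colours. The coloured tree is therefore a $d$-ary tree with $r+1$ nodes, and the number of such trees is

$$\frac1{r+1}\binom{d(r+1)}{r}\le\frac{e(ed)^r}{r+1}.$$

The coloured tree and the label of any one node determine all the labels. Choosing the label of the root gives the bound on the number of constraints.

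A variable $i$ lies in at most $d$ supports. Hence at most $ed(ed)^r$ witness trees with $r$ non-root nodes read an entry in row $i$ of the table. The total violation probability at any entry is thus at most $ed(1-\delta)^T/\delta$. Each tree reads at most $2Tk$ entries, so A1 follows from (8.2). ∎

**Lemma 8.2.** *A solution of the extended problem yields a solution of the original problem after at most $nT$ resampling steps.*

**Proof.** Start with $\xi_i=X_{i0}$. While some constraint is violated, choose one and replace each of its variables by the next entry in that variable's row.

Call an earlier step a *predecessor* of a given step if their supports meet. Define the *history* of a step recursively as the step itself together with the histories of its predecessors. All steps involving variable $i$ lie in the history of the last of them. As long as every history has at most $T$ elements, each variable is therefore replaced at most $T$ times. It suffices to show that no history is larger.

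Consider the first step whose history has more than $T$ elements. The histories of its predecessors have at most $T$ elements each, and their union has at least $T$. By adding them one at a time, we obtain a union $U$ with $T\le|U|<2T$.

Take the offending step as the root, and insert the steps of $U$ from latest to earliest. Attach each step to a deepest existing node whose support meets its own. Such a node exists by the definition of $U$. Of two nodes whose supports meet, the earlier is strictly deeper, so the result is a witness tree.

The set $U$ contains all predecessors of its members. Each non-root node therefore reads exactly the values that were current at its step. The tree occurs, which is a contradiction. ∎

**Theorem 8.1.** *Under (8.1) and A2, a solution can be computed deterministically in time polynomial in the input size and $(ed)^T$, where $T=O(\delta^{-1}\ln(2kd/\delta))$.*

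**Proof.** Enumerate the witness trees, apply Theorem 7.1 to the extended problem, and use Lemma 8.2. ∎

For $k$-SAT with fixed $\delta$, the running time is $2^{O(k^2)}$ times a fixed polynomial in the input size. The corresponding bound from [CGH13] is $m^{O(k)}$.

## 9. Discussion

In the level set $\mathcal S$, the second-order necessary conditions for (3.1) are sufficient for solving the underlying 0–1 problem. The proof does not examine how the constraints overlap. Stationarity determines the diagonal blocks of the convex part $G$ of the Hessian, and these blocks are too small to support a minimizer with free variables.

First-order conditions would not suffice. Suppose that the constraints are unchanged when all signs are reversed, as in the two-colouring of a hypergraph. Then $f$ is even in $u$, and steepest-descent and Newton steps from $z_0$ never leave the subspace $x=0$.

The results have three limitations.

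- For $k$-SAT, Theorem 7.1 falls short of the local lemma by a factor of order $k$. Theorem 8.1 removes that factor only at a cost superpolynomial in $d$. Replacing $s_i^2$ by $s_i$ in the capacity would give the right order, but Lemma 4.1 is then false.
- When $k$ is as large as a fixed power of $d$, Assumption A1 can be more restrictive than the conditions of [CGH13] and [Har23].
- The constants $c_0$ and $c_1$ supplied by the proofs are large. No numerical experiments have been made, and no claim of practical efficiency is intended.

## A. Appendix: A Spurious Minimizer of the Original Barrier Function

Consider the barrier function of [KRR91] in the form used in [FGM89]. A clause with $k$ literals has slack $c_j(x)=k-1+\sum\pm x_i$, where the signs are those of the literals. Let $M=m+2n$ and $R(x)=n-x^Tx$. After multiplication by $M$, the function is

$$\psi(x)=\frac M2\ln R(x)-\sum_i\ln(1-x_i^2)-\sum_j\ln c_j(x).$$

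**Lemma A.1.** *For every $k\ge15$ there is a $k$-SAT formula satisfying A1 for which $\psi$ has a local minimizer $\bar x$ that does not round to a solution. Moreover, $\psi(\bar x)<\psi(0)$.*

**Proof.** Take the clauses $\xi_1\vee\xi_2\vee\dots\vee\xi_k$ and $\neg\xi_1\vee\xi_2\vee\dots\vee\xi_k$. Add $m-2$ clauses with positive literals on disjoint sets of new variables, where $m$ is large. Since $2^k\ge100k^2$, A1 holds.

Let $\beta=\sum_{i=2}^k(1+x_i)$, so that the first two slacks are $\beta\pm x_1$. Let $\Omega$ be the part of the domain of $\psi$ on which $\beta\le\frac12$. On $\Omega$,

$$1+\beta\le 1-\beta^2+\tfrac32\beta\le\sum_{i=1}^k(1-x_i^2)\le1+2\beta. \tag{A.1}$$

In particular $R\ge1$, so $\psi$ attains its minimum over $\Omega$ at some point $\bar x$.

Concavity of the logarithm and the bound $c_j<2k$ give

$$\psi(x)\ge\tfrac m2\ln R(x)+n\ln n-m\ln(2k).$$

Consider the point with $x_1=0$, with $x_i=-1+1/(2k)$ for $2\le i\le k$, and with $x_i=1-1/n$ otherwise. It lies in $\Omega$, and there

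$$\psi\le\tfrac M2\ln(k+2)+n\ln n+m\ln4.$$

Since $M\le(2k+1)m$, it follows that $R(\bar x)$ is bounded independently of $m$. Also $\psi(0)=n\ln n+\frac m2\ln n-m\ln(k-1)$, which exceeds $\psi(\bar x)$ for large $m$.

Suppose that $\beta=\frac12$ at $\bar x$. Move the first $k$ components three quarters of the way towards $(0,-1,\dots,-1)$. By (A.1), $R$ decreases by at least $\frac14$. Each of the $2k+2$ affected slacks, including those of the bounds, shrinks by a factor of at most four. The change in $\psi$ is at most

$$-\frac{M}{8R(\bar x)}+(2k+2)\ln4,$$

which is negative for large $m$. This contradicts the choice of $\bar x$.

Hence $\beta<\frac12$, and $\bar x$ is a local minimizer of $\psi$. Its components $2,\dots,k$ are negative, so either rounding of $\bar x_1$ violates one of the first two clauses. ∎
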